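\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,framed,cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{proposition}{{\bf Proposition}}
\newcommand{\EX}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\av}[1]{\left\langle #1\right\rangle_T}
\newcommand{\Ap}{\overline{A}^{\text{p}}}
\newcommand{\Aa}{\overline{A}^{\text{ave}}}
\newcommand{\Aps}{\overline{A}^{\text{p}\ast}}
\newcommand{\Aas}{\overline{A}^{\text{ave}\ast}}

\begin{document}

\title{Short Proofs of Age of Information Bounds for Wireless Networks with Known i.i.d.\ Channel States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of information (AoI) measures how stale the newest update at a receiver is. Talak, Karaman, and Modiano bounded the AoI of two scheduling policies under general interference constraints and observed i.i.d.\ ON/OFF channels. We give short proofs that reduce each bound to an elementary inequality for one link. For their age-based policy, with any fixed tie-breaking rule, we recover the full theorem and lower the factor from $4$ to $3$, for both peak and average age. For their virtual-queue based policy with parameter $V$, we prove their additive bound when $V\ge 7-4\sqrt3$ and show that it is false for every smaller $V$. This second bound is proved for the limit superior of the weighted sum of link peak ages, which is also the quantity that the original argument controls.
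\end{abstract}

\section{Introduction}
\label{sec:intro}
A controller that acts on remote measurements needs them to be recent. Age of information (AoI)~\cite{kaul} quantifies this by how old the newest update held by the receiver is. In a wireless network, interference and fading limit which receivers can be refreshed in a slot, so keeping age low is a scheduling problem.

Broadcast networks, with one transmission per slot, were treated in~\cite{kadota}, where a max-weight policy with quadratic age weights was analyzed by Lyapunov drift. For such networks, the survey~\cite{survey} reports a factor of $4$ for quadratic weights, and a factor of $2$ for a different policy with tuned linear weights. General interference constraints without channel state information were studied in~\cite{mobihoc,isit}.

Talak, Karaman, and Modiano~\cite{tkm} (see also~\cite{tkmj}) let the scheduler observe the channel. They introduced a virtual-queue based policy $\pi_Q$ with parameter $V>0$ and an age-based policy $\pi_A$ with parameter $\beta\in\mathbb{R}$. Write $\Ap$ and $\Aa$ for peak and average age, a star for their optimal values, and $W$ for the total link weight. Theorems~2 and~3 of~\cite{tkm} assert that
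\begin{align}
\Ap(\pi_Q)&\le \Aps+\tfrac{1+V}{2V}\,W, \label{eq:oldQ}\\
\Aa(\pi_A)&\le 4\Aas-c_1W, \label{eq:oldave}\\
\Ap(\pi_A)&\le 4\Aps-c_2W, \label{eq:oldpeak}
\end{align}
where $c_1=(10+2\beta-\beta^2)/4$ and $c_2=(4+2\beta-\beta^2)/2$. The proofs in~\cite{tkm} are the simplest earlier ones known to us. They import the existence of an optimal stationary policy from~\cite{neely} and compare against it in a drift-plus-penalty calculation. Each then needs a separate stability proof before the result can be read as a bound on age.

In this paper, we analyze $\pi_A$ by summing its weights between consecutive deliveries and completing one square. No Lyapunov function, penalty function, or recurrence criterion is needed. With ties broken by a fixed rule, we obtain~\eqref{eq:oldave} and~\eqref{eq:oldpeak} for every $\beta$, and in fact a factor of $3$, which comes from $1^2+\dots+n^2\approx n^3/3$. For $\pi_Q$, we read the queue update as a gradient step. One telescoping sum then bounds the delivery rates directly, without a proof of queue stability. Neither argument needs an optimal policy to exist.

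The bound~\eqref{eq:oldQ} requires two qualifications. First, it is false for $V<7-4\sqrt3\approx0.072$. We give a counterexample and the sharp replacement in that range. Second, the proof in~\cite{tkm} exchanges a limit superior with the sum over links. We bound the limit superior of the sum. This gives~\eqref{eq:oldQ} for all $V\ge7-4\sqrt3$ whenever the link peak ages converge, but we do not prove that convergence for $\pi_Q$. For $\pi_A$ we do justify the exchange.

Several ingredients are known. Splitting time at deliveries was used to bound age from below in~\cite[Thm.~6]{kadota} and~\cite[Thm.~2]{mobihoc}; we use it for the upper bound as well. Lemma~\ref{lem:compare} is a form of the usual max-weight comparison~\cite{te,neely}. The gradient inequality is due to Zinkevich~\cite{zinkevich}, apart from one boundary case. Applying it to dual variables follows Agrawal and Devanur~\cite{ad}; see also~\cite{blm}.

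\section{System Model}
\label{sec:model}
The model is that of~\cite{tkm}. There is a finite set $E$ of links, with weights $w_e>0$ and $W=\sum_e w_e$. A family $\mathcal{A}$ of subsets of $E$ lists the feasible activation sets, and every link belongs to at least one of them. The channel state vectors $\mathbf{S}(t)\in\{0,1\}^E$ are i.i.d.\ over slots $t\ge0$, and $\mathbb{P}[S_e(t)=1]>0$ for every $e$.

In slot $t$, a policy selects $m_t\in\mathcal{A}$, possibly at random, knowing the past and $\mathbf{S}(t)$. Link $e$ has a \emph{delivery} when
\[
D_e(t)=S_e(t)\,\mathbf{1}\{e\in m_t\}
\]
equals $1$. Its age starts at $A_e(0)=0$ and obeys
\begin{equation}\label{eq:age}
A_e(t+1)=A_e(t)+1-D_e(t)A_e(t).
\end{equation}
In particular, $A_e(1)=1$. For a process $X$, we write
\[
\av{X}=\frac1T\sum_{t=1}^{T}\EX{X(t)}.
\]
Omitting slot $0$ does not affect our long-run bounds. The peak age of link $e$ up to time $T$ is
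\[
P_e(T)=\av{D_eA_e}/\av{D_e},
\]
with $0/0$ read as $1$. The network ages under a policy $\pi$ are
\begin{align*}
\Ap(\pi)&=\sum_{e}w_e\limsup_{T\to\infty}P_e(T),\\
\Aa(\pi)&=\sum_{e}w_e\limsup_{T\to\infty}\av{A_e}.
\end{align*}

\section{Problem Formulation}
\label{sec:formulation}
For $k=1,2$, let $\overline\Pi_k$ consist of the policies for which $\sup_{e,t}\EX{A_e(t)^k}<\infty$. The benchmarks are
\[
\Aps=\inf_{\pi\in\overline\Pi_1}\Ap(\pi),\qquad
\Aas=\inf_{\pi\in\overline\Pi_2}\Aa(\pi).
\]
Both are at least $W$. Both are finite, as one sees by drawing $m_t$ uniformly from $\mathcal{A}$ in each slot.

\subsection{Bounds on Peak and Average Age}
Summing~\eqref{eq:age} over $t$ gives
\begin{equation}\label{eq:peaks}
\av{D_eA_e}=1-\frac{\EX{A_e(T+1)}-1}{T}.
\end{equation}
Thus $P_e(T)\le1/\av{D_e}$ under every policy, and the ratio of the two sides tends to $1$ under a policy in $\overline\Pi_1$.

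Fix $T$ and a link $e$, and cut $\{1,\dots,T\}$ after each delivery on $e$. We call the pieces \emph{cycles}, and let $L_e(t)$ be the length of the cycle containing $t$. Every cycle ends with a delivery, except possibly the last. In a cycle of length $n$ the age takes the values $1,\dots,n$, so
\begin{equation}\label{eq:L}
\av{L_e}=2\av{A_e}-1.
\end{equation}
Counting cycles gives the known relation between the two ages.

\begin{framed}
\begin{lemma}\label{lem:peakave}
Every policy satisfies $\Ap(\pi)\le2\Aa(\pi)-W$. Consequently, $\Aps\le2\Aas-W$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:peakave}.
\end{IEEEproof}

\subsection{Max-Weight Policies}
Let $\mathbf{X}(t)\in\mathbb{R}^E$ be integrable and determined before slot $t$. We call a policy \emph{max-weight for $\mathbf{X}$} if it always selects
\[
m_t\in\arg\max_{m\in\mathcal{A}}\sum_{e\in m}w_eX_e(t)S_e(t).
\]
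Both $\pi_Q$ and $\pi_A$ have this form. The interference constraints enter our upper bounds only through the next lemma.

\begin{framed}
\begin{lemma}\label{lem:compare}
There is a vector $\bm\alpha\in(0,1]^E$ with $\sum_e w_e/\alpha_e\le\Aps$ such that, for every $\mathbf{X}$ and $T$, any policy that is max-weight for $\mathbf{X}$ satisfies
\[
\sum_e w_e\av{(D_e-\alpha_e)X_e}\ge0.
\]
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:compare}.
\end{IEEEproof}
We fix this $\bm\alpha$ for the rest of the paper.

\section{Virtual-Queue Based Policy}
\label{sec:Q}
The first policy of~\cite{tkm} keeps a counter $Q_e(t)\ge1$ for each link.
\begin{framed}
\noindent\textbf{Policy $\pi_Q$.} Use max-weight for $\mathbf{Q}$, with arbitrary tie-breaking, where $Q_e(0)=1$ and
\[
Q_e(t+1)=\max\Big\{1,\,Q_e(t)+\sqrt{\tfrac{V}{Q_e(t)}}-D_e(t)\Big\}.
\]
\end{framed}
This update is a projected gradient ascent step on the concave function $y\mapsto2\sqrt{Vy}-D_e(t)y$. The error in one step is at most
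\[
C_V=\max\Big\{\tfrac12,\ \tfrac V2,\ \big(\max\{0,1-\sqrt V\}\big)^2\Big\},
\]
in the following sense.

\begin{framed}
\begin{lemma}\label{lem:step}
Let $Q\ge1$, $D\in\{0,1\}$, $\ell(y)=2\sqrt{Vy}-Dy$, and $Q^+=\max\{1,Q+\ell'(Q)\}$. For every $q\ge V$,
\[
\ell(q)-\ell(Q)+\tfrac12(Q^+-q)^2-\tfrac12(Q-q)^2\le C_V.
\]
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:step}.
\end{IEEEproof}

\begin{framed}
\begin{theorem}\label{thm:Q}
For every $V>0$, the policy $\pi_Q$ satisfies
\begin{equation}\label{eq:newQ}
\limsup_{T\to\infty}\sum_e w_eP_e(T)\le\Aps+\frac{C_V}{V}\,W.
\end{equation}
The left side equals $\Ap(\pi_Q)$ if each $P_e(T)$ converges.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Fix numbers $x_e\ge1$. Apply Lemma~\ref{lem:step} to link $e$ with $q=Vx_e^2$, and average over $t=1,\dots,T$. The squares telescope, and we drop the final one, which is nonnegative. Since $2\sqrt{VQ_e}\le V/\alpha_e+\alpha_eQ_e$, we get
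\begin{multline*}
V\big(2x_e-x_e^2\av{D_e}\big)+\av{(D_e-\alpha_e)Q_e}\\
\le \frac{V}{\alpha_e}+C_V+O(1/T).
\end{multline*}
Multiply by $w_e/V$, sum over $e$, and use Lemma~\ref{lem:compare}. Every limit point $\mathbf{d}\in[0,1]^E$ of $\av{\mathbf{D}}$ then satisfies
\[
\sum_e w_e(2x_e-x_e^2d_e)\le\Aps+\frac{C_V}{V}\,W.
\]
As $x_e$ can be arbitrarily large, no $d_e$ is zero. The choice $x_e=1/d_e$ turns the left side into $\sum_e w_e/d_e$. This holds at every limit point and $P_e(T)\le1/\av{D_e}$, so~\eqref{eq:newQ} follows.
\end{IEEEproof}

For $V\ge1$ we have $C_V=V/2$. For $V<1$, the condition $C_V\le(1+V)/2$ is equivalent to $V-4\sqrt V+1\le0$. Hence the additive term in~\eqref{eq:newQ} is at most that in~\eqref{eq:oldQ} exactly when $V\ge(2-\sqrt3)^2=7-4\sqrt3$. The next result, which no other proof uses, shows that this restriction is necessary.

\begin{framed}
\begin{proposition}\label{prop:counter}
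For $0<V<1$ and $\epsilon>0$, there is a network with always-ON channels in which $\pi_Q$ satisfies
\[
\liminf_{T\to\infty}\sum_e w_eP_e(T)\ge\Aps+\Big(\tfrac{(1-\sqrt V)^2}{V}-\epsilon\Big)W.
\]
Thus, for $V<7-4\sqrt3$, the bound~\eqref{eq:oldQ} is false and the constant in~\eqref{eq:newQ} is best possible.
\end{proposition}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:counter}.
\end{IEEEproof}
The discrepancy arises in Part~A of the proof of~\cite[Thm.~2]{tkm}. That part uses $(\sqrt{V/Q_e}-D_e)^2\le V$, which can fail when $V<1$. The values of $V$ simulated in~\cite{tkm} all exceed $7-4\sqrt3$.

\section{Age-Based Policy}
\label{sec:A}
The second policy of~\cite{tkm} takes its weights from the ages.
\begin{framed}
\noindent\textbf{Policy $\pi_A$.} Use max-weight for $\mathbf{B}$, where
\[
B_e(t)=A_e(t)^2+\beta A_e(t).
\]
Break ties by any fixed, possibly randomized, rule that depends only on $\mathbf{A}(t)$ and $\mathbf{S}(t)$.
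\end{framed}
The convention on ties makes $\mathbf{A}(t)$ a Markov chain, which the Foster--Lyapunov step in~\cite{tkm} also presupposes.

\begin{framed}
\begin{theorem}\label{thm:A}
Let $\beta\in\mathbb{R}$ and $\kappa=2-(3\beta-5)^2/48$. Then
\begin{align*}
\Aa(\pi_A)&\le3\Aas-(1+\kappa/2)W,\\
\Ap(\pi_A)&\le3\Aps-\kappa W.
\end{align*}
In particular,~\eqref{eq:oldave} and~\eqref{eq:oldpeak} hold for every $\beta$.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Fix $T$ and a link, and drop the index $e$. Over a cycle of length $n$, the sum of $B$ is $n(n+1)(2n+1+3\beta)/6$. The sum of $DB$ is $n(n+\beta)$, except in an unfinished last cycle, where it is $0\le n(n+\beta)+\beta^2/4$. Therefore
\begin{align}
\av{B}&=\tfrac16\av{(L+1)(2L+1+3\beta)},\label{eq:B}\\
\av{DB}&\le\av{L}+\beta+\tfrac{\beta^2}{4T}.\label{eq:DB}
\end{align}
Put $b=(3\beta-1)/4$ and $u=L+1+b$. Since $0<\alpha\le1$,
\begin{align*}
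&2L+\beta-\tfrac\alpha6(L+1)(2L+1+3\beta)\\
&\qquad=\Big(2u-\frac{\alpha u^2}{3}\Big)+\frac{\alpha b^2}{3}-\frac{3+\beta}{2}\\
&\qquad\le\frac3\alpha+\frac{b^2}{3}-\frac{3+\beta}{2}=\frac3\alpha-\kappa.
\end{align*}
Averaging this and using~\eqref{eq:B} and~\eqref{eq:DB} gives
\[
\av{L}+\av{(D-\alpha)B}\le\frac3\alpha-\kappa+\frac{\beta^2}{4T}.
\]
Now sum over links with weights $w_e$. By~\eqref{eq:L} and Lemma~\ref{lem:compare},
\begin{equation}\label{eq:finite}
2\sum_e w_e\av{A_e}-W\le3\Aps-\kappa W+\frac{\beta^2W}{4T}.
\end{equation}
Each $\av{A_e}$ converges as $T\to\infty$ (Appendix~\ref{pf:limit}). Taking the limit, and applying Lemma~\ref{lem:peakave} on both sides, yields
\begin{align*}
\Ap(\pi_A)\le2\Aa(\pi_A)-W&\le3\Aps-\kappa W\\
&\le6\Aas-(3+\kappa)W.
\end{align*}
This chain contains both bounds.

Since $\Aps,\Aas\ge W$ and $c_1=(3+c_2)/2$, the bounds imply~\eqref{eq:oldave} and~\eqref{eq:oldpeak} provided $1+\kappa\ge c_2$. This always holds, because $48(1+\kappa-c_2)=15\beta^2-18\beta+23>0$.
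\end{IEEEproof}

Inequality~\eqref{eq:finite} is valid at every horizon and under any tie-breaking. The fixed rule serves only to take the limit link by link. The additive terms are best at $\beta=5/3$, where each age is at most three times its optimum minus $2W$.

\section{Conclusion}
We derived age guarantees for the two policies of~\cite{tkm}, under observed i.i.d.\ channels, from one max-weight comparison and one single-link inequality per policy. For the age-based policy with a fixed tie-breaking rule, summing over cycles replaces the drift analysis and improves the factor from $4$ to $3$. For the virtual-queue based policy, the additive term of~\cite{tkm} is valid for the limit superior of the weighted sum of link peak ages precisely when $V\ge7-4\sqrt3$.

\appendix

\subsection{Proof of Lemma~\ref{lem:peakave}}
\label{pf:peakave}
We may assume $\Aa(\pi)<\infty$. The sum $\sum_{t=1}^T1/L_e(t)$ counts the cycles, so it exceeds the number of deliveries by at most one. By Jensen's inequality,
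\[
\av{D_e}+1/T\ge\av{1/L_e}\ge1/\av{L_e}.
\]
As $P_e(T)\le1/\av{D_e}$, it follows that $\limsup_TP_e(T)\le\limsup_T\av{L_e}$. Summing with weights $w_e$ and using~\eqref{eq:L} proves the first claim. The second follows because $\overline\Pi_2\subset\overline\Pi_1$.

\subsection{Proof of Lemma~\ref{lem:compare}}
\label{pf:compare}
For $\mathbf{y}\in\mathbb{R}^E$, let $h(\mathbf{y})=\mathbb{E}\big[\max_{m\in\mathcal{A}}\sum_{e\in m}y_eS_e(0)\big]$. The set
\[
\Lambda=\{\mathbf{d}\in[0,1]^E:\ \mathbf{y}\cdot\mathbf{d}\le h(\mathbf{y})\text{ for all }\mathbf{y}\}
\]
is compact and convex. Under any policy it contains $\EX{\mathbf{D}(t)}$ for all $t$, and hence every limit point $\mathbf{d}$ of $\av{\mathbf{D}}$. For $\pi\in\overline\Pi_1$, such a point satisfies $\sum_e w_e/d_e\le\Ap(\pi)$ by~\eqref{eq:peaks}. So a minimizer $\bm\alpha$ of $\sum_e w_e/\alpha_e$ over $\Lambda$, with $1/0=\infty$, has value at most $\Aps<\infty$. In particular, its entries are positive.

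Now take a policy that is max-weight for $\mathbf{X}$, and let $Y_e=w_eX_e(t)$. Since $\mathbf{S}(t)$ is independent of $\mathbf{Y}$,
\[
\EX{\mathbf{Y}\cdot\mathbf{D}(t)\mid\mathbf{Y}}=h(\mathbf{Y})\ge\mathbf{Y}\cdot\bm\alpha.
\]
Taking expectations and averaging over $t$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:step}}
\label{pf:step}
Denote the left side by $F$, and let $g=\ell'(Q)\in[-1,\sqrt V]$. Suppose that $q\ge1$ or $Q+g\ge1$, as is always the case when $V\ge1$. Then $|Q^+-q|\le|Q+g-q|$. Concavity gives $\ell(q)-\ell(Q)\le g(q-Q)$, and so $F\le g^2/2\le C_V$.

Otherwise $V\le q<1\le Q<2$ and $D=Q^+=1$, so that
\[
F=\tfrac12+\tfrac12(2-Q)(Q-2q)-2\sqrt V\big(\sqrt Q-\sqrt q\big).
\]
If $Q\le2q$, then $F\le\frac12$. If $Q>2q$, set $z=\sqrt{q/Q}$. From $2-Q\le1/Q$ and $\sqrt Q-\sqrt q\ge1-z$ we obtain
\begin{align*}
F&\le1-z^2-2\sqrt V(1-z)\\
&=(1-\sqrt V)^2-(z-\sqrt V)^2\le C_V.
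\end{align*}

\subsection{Existence of the Limits in Theorem~\ref{thm:A}}
\label{pf:limit}
We use one textbook fact. For any time-homogeneous Markov chain on a countable set, the expected fraction of the first $T$ steps spent in a given state converges as $T\to\infty$~\cite[Ch.~6]{durrett}. This requires neither irreducibility nor recurrence. Applied to $\mathbf{A}(t)$, it shows that $\av{A_e\mathbf{1}\{\|\mathbf{A}\|\le R\}}$ converges for each $R$.

By~\eqref{eq:L},~\eqref{eq:DB}, and~\eqref{eq:finite}, each $\av{D_eB_e}$ is bounded above uniformly in $T$. By Lemma~\ref{lem:compare}, so is $\sum_e w_e\alpha_e\av{B_e}$. As $A_e^2\le2B_e+\beta^2$, there is a constant $M$ with $\av{\|\mathbf{A}\|^2}\le M$ for all $T$. The states with $\|\mathbf{A}\|>R$ therefore contribute at most $M/R$ to $\av{A_e}$. Letting $R\to\infty$ shows that $\av{A_e}$ converges.

\subsection{Proof of Proposition~\ref{prop:counter}}
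\label{pf:counter}
Take a link $0$ of weight $1$, and $Kn$ \emph{light} links of weight $w=1/(Vn^2+4)$. All channels are always ON, and any set of at most $K+1$ links is feasible. Put $r=n\sqrt w$, and let $n$ be large enough that $Vn^2\ge2$ and $r\ge1$.

We claim that under $\pi_Q$, in every slot, $Q_0=1$, the light queues differ from one another by at most $1$, and their mean is at most $Vn^2+2$. This is true initially. Whenever it holds, each light link has $wQ_e<1$, so the policy serves link $0$ and $K$ longest light queues. The three properties then persist:
\begin{itemize}
\item $Q_0$ stays at $1$, because $V<1$.
\item The map $y\mapsto y+\sqrt{V/y}$ is increasing and $1$-Lipschitz on $[1,\infty)$. Applying it, subtracting $1$ from the $K$ largest values, and truncating at $1$ each keep all differences at most $1$.
\item A mean of at most $Vn^2+1$ rises by less than $1$. If the mean is larger, every light queue exceeds $Vn^2\ge2$. Then none is truncated, each gains less than $1/n$, and service lowers the mean by $1/n$.
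\end{itemize}
An unserved light queue grows by at least $\sqrt{Vw}$ per slot, so the ages are bounded too. The light delivery rates sum to $K$. By~\eqref{eq:peaks} and the arithmetic--harmonic mean inequality,
\[
\liminf_{T\to\infty}\sum_e w_eP_e(T)\ge1+\frac{w(Kn)^2}{K}=1+Kr^2.
\]

Now consider another policy. Independently in each slot, it serves link $0$ with probability $p=(K+1)/(1+Kr)\le1$, and fills the rest of the $K+1$ places with uniformly chosen light links. Each light link has delivery rate $pr/n$. This policy lies in $\overline\Pi_1$, so~\eqref{eq:peaks} gives
\[
\Aps\le\frac1p+\frac{Kn^2w}{pr}=\frac{(1+Kr)^2}{K+1}.
\]
The gap between the last two bounds is $\frac{K}{K+1}(r-1)^2$. For fixed $K$, we have $r\to1/\sqrt V$ and $W=1+Knw\to1$ as $n\to\infty$. Choosing first $K$ and then $n$ large proves the proposition.

\end{document}
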